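# Dissipativity Determines the Authentication Cost of Attack Identification in Bounded Networks with Benign Faults

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many authenticated bits are needed to identify a compromised agent. We consider nonlinear networks with compact state and signal sets, trusted sensors, and at most $f$ attacked agents. Whenever the mean loss over $T$ slots exceeds a level $\gamma$, an attacked agent must be named. Agents with a sufficiently small, positive budget of benign faults must not be accused. We show that the cost is governed by the smallest level $\gamma_f$ that dissipation inequalities can certify. Above $\gamma_f$, a number of bits independent of $T$ suffices, with no errors. Strictly between the attack-free loss and $\gamma_f$, the optimal cost has order $\min\{T,\log(1/\alpha)\}$, where $\alpha$ is the allowed probability of a false accusation. This holds even for interactive schemes with a secret key. For linear agents with output sensors, a frequency-wise semidefinite test decides whether $\gamma_f=0$. For passive agents satisfying a graph condition, one rounded number per sensor suffices.

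## I. Introduction

An agent under a False Data Injection (FDI) attack cannot be relied on to report the attack. The evidence has to come from trusted sensors, each of which sees only part of the network, and it has to be authenticated in transit. Identifiability is well understood for linear systems when all measurements are available [4]. Authenticating all of them is expensive, which has motivated intermittent [5] and event-triggered [1] schemes.

Energy offers a much shorter summary of a trajectory. Eyisi and Koutsoukos [2] detect attacks through an energy balance, and Rahnama and Antsaklis [3] identify Byzantine neighbors in passive networks. Purohit and Jain [1] combine a passivity test with event-triggered authentication and a switching controller. They leave open attacks on the communication network and more complex agents. These works analyze particular detectors. They do not say whether dissipativity is needed, or whether another detector could be equally economical without it. Known converse theorems for dissipativity, such as [8], [9], start from stability properties and do not consider identification or its cost.

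*Main Contributions:* For networks with compact state and signal sets and a small positive tolerance for benign faults, we determine the order of the optimal cost at every loss level except two threshold values (Theorem 1). Where dissipativity certificates exist, the cost is bounded. Below their threshold, every scheme that never accuses a healthy agent needs a positive bit rate. For link sensors, under a forest condition, the certificates reduce to the classical agent-by-agent ones (Proposition 1). For consensus with output sensors, we obtain a test for observable linear agents (Theorem 2) and a graph condition for passive agents (Theorem 3). We also show that the passivity index marks the transition for a class of directed rings (Corollary 2).

The principle that zero-rate messages reveal only marginal statistics comes from distributed hypothesis testing [10], [11], [12], where the hypotheses are given i.i.d. laws. Reverse hypercontractivity [13] has been used for converse bounds in [14], [15]. We apply these ideas to worst-case trajectories of dynamical systems, and show that the resulting obstruction is exactly dual to dissipativity.

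*Paper Organization:* Section II states the problem. Section III develops the certificates, and Section IV proves the main theorem. Section V treats output consensus, Section VI gives examples, and Section VII concludes.

### A. Notations

The agent set is $\mathcal V=\{1,\dots,N\}$. The imaginary unit is $\imath$, the conjugate transpose is $(\cdot)^*$, and lsc means lower semicontinuous. A *rectangle* in a product space $\prod_eZ_e$ is a product $\prod_eR_e$ of Borel sets. We set $\log(1/0)=\infty$.

### B. Preliminaries

We use the following case of Sion's minimax theorem [17]. If $X,Y$ are convex subsets of topological vector spaces, $X$ is compact, and $L$ is continuous and affine in each argument, then $\max_X\inf_YL=\inf_Y\max_XL$.

The next lemma is a case of [13, Corollary 1.11], which is stated there for finite spaces. We include a proof.

**Lemma 1 (Reverse hypercontractivity).** *Let $\mu$ be a probability law on $Z$ and $\theta\in(0,1)$. Let $\mathcal N\varphi(z)$ be the mean of $\varphi$ after each coordinate of $z\in Z^n$ is independently replaced, with probability $\theta$, by a fresh sample from $\mu$. If $\varphi$ is measurable and lies between two positive constants, then under $\mu^n$,*
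$$\theta\,\mathbb E\log\mathcal N\varphi\ge\log\mathbb E\varphi^\theta .$$

*Proof.* For $x>0$ put $v=(1-\theta)x+\theta$. We claim that
$$\log v\ge(x^\theta-1)/\theta-\theta(x-1).$$
The difference of the two sides vanishes at $x=1$ and has derivative $(1-\theta)/v+\theta-x^{\theta-1}$. For $x\ge1$, the AM–GM inequality gives $(1-\theta)/v+\theta\ge v^{\theta-1}\ge x^{\theta-1}$. For $x\le1$, it gives $(1-\theta)/v+\theta\le1/v\le x^{\theta-1}$. This proves the claim.

For $n=1$, normalize $\mathbb E\varphi=1$. The claim gives $\theta\,\mathbb E\log\mathcal N\varphi\ge\mathbb E\varphi^\theta-1\ge\log\mathbb E\varphi^\theta$. For $n>1$, let $\mathbb E_1$ act on the first coordinate and $\mathbb E',\mathcal N'$ on the others. With $\psi=\mathcal N'\varphi$,
$$\theta\,\mathbb E\log\mathcal N\varphi\ge\mathbb E'\log\mathbb E_1\psi^\theta\ge\log\mathbb E_1e^{\theta\mathbb E'\log\psi}\ge\log\mathbb E\varphi^\theta .$$
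The three steps use the case $n=1$, convexity of $h\mapsto\log\mathbb E_1e^h$, and induction. ∎

## II. System Modeling and Problem Description

### A. The Agent and Attack Models

*1) Agent Model:* In each time slot, sensor $e\in\{1,\dots,M\}$ reads an element of a compact metric space $\mathcal A_e$. A reading may be a segment of a continuous-time signal. Put $\mathcal A=\prod_e\mathcal A_e$. A *record* is a sequence $w\in\mathcal A^T$, of which sensor $e$ sees only $w_e\in\mathcal A_e^T$.

Agent $i$, together with its controller, has a compact metric state space $X_i$ and an lsc *defect* $d_i:X_i\times\mathcal A\times X_i\to[0,1]$. The defect vanishes exactly on the transitions allowed by the agent's model, which may be nonlinear and uncertain. For example, $d_i$ may be a truncated squared residual or the indicator of a forbidden transition. Define
$$D_i(w)=\min_{x_0,\dots,x_T\in X_i}\sum_{t=1}^Td_i(x_{t-1},w(t),x_t).$$
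By compactness, $D_i$ is lsc. Splitting or joining state sequences shows that, for concatenated records,
$$D_i(w)+D_i(w')\le D_i(ww')\le D_i(w)+D_i(w')+1.\tag{1}$$
For $H\subseteq\mathcal V$, a record is *$H$-nominal* if $D_i(w)=0$ for all $i\in H$. We assume the following.

**(A1)** There are $\mathcal V$-nominal records of every length.

Performance is measured by a continuous loss $\ell:\mathcal A\to[0,1]$, with mean $J(w)=T^{-1}\sum_t\ell(w(t))$. The *attack-free loss* is
$$\gamma_0=\inf_T\max\{J(w):w\in\mathcal A^T\text{ is }\mathcal V\text{-nominal}\}.$$
By subadditivity, this infimum is also the limit as $T\to\infty$.

*2) Attack Model:* Fix $1\le f\le N-1$ and a tolerance $\delta>0$. Agent $i$ is *healthy* on $w\in\mathcal A^T$ if $D_i(w)\le\delta T$. The tolerance accounts for noise and occasional benign faults. A record is *admissible* if at least $N-f$ agents are healthy, and the attacker may produce any admissible record. False data delivered to an agent over the control network count as an attack on that agent.

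### B. Authenticated Reports

The sensors and a supervisor share a random key, independent of the record. The sensors broadcast authenticated bits. Each bit is a measurable function of the key, the earlier bits, and the speaker's record. The key and the earlier bits determine who speaks next and when to stop. The supervisor then uses the key and the bits to name one agent or nobody.

A *$c$-bit scheme* always stops within $c$ bits. For a fixed key, a given transcript constrains each $w_e$ separately. Hence $\mathcal A^T=\prod_e\mathcal A_e^T$ splits into at most $2^c$ rectangles, each with a constant verdict [20].

### C. The Problem

Given a level $\gamma$ and $\alpha\in[0,1/4]$, we require the following on every admissible record of length $T$.

- **(P1)** A healthy agent is named with probability at most $\alpha$.
- **(P2)** If $J(w)>\gamma$, some agent is named with probability at least $1/2$.

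Let $c(T,\alpha)$ be the least $c$ for which a $c$-bit scheme satisfies both, or $\infty$ if none does. The problem is to determine its growth.

## III. Dissipativity Certificates and Matched Attacks

A *window function* of length $m$ is a continuous $g:\mathcal A^m\to\mathbb R$. For $w\in\mathcal A^T$, write
$$\bar g(w)=\frac1T\sum_{t=1}^{T-m+1}g\big(w(t),\dots,w(t+m-1)\big).$$
We regard $\ell$ as a window function of the first entry. We call $g$ *additive* if $g(z)=\sum_eg_e(z_e)$, so that each sensor can accumulate its own share of $\bar g$.

**Definition 1.** A set $H\subseteq\mathcal V$ is *dissipative* for $g$ if there is $\beta\ge0$ such that $T\bar g(w)\ge-\beta$ for all $T$ and all $H$-nominal $w\in\mathcal A^T$.

This is the input–output form of Willems' definition [6], with a dynamic supply rate [7]. It holds whenever there is a bounded storage function.

**Definition 2.** A *cover* is an ordered list $(H_1,\dots,H_k)$ of distinct sets of $N-f$ agents whose union is $\mathcal V$. A *certificate of level $\gamma$* for it consists of additive window functions $s^1,\dots,s^k$ of a common length such that:

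- $s^1+\dots+s^k=0$;
- $H_1$ is dissipative for $s^1+\gamma-\ell$;
- $H_j$ is dissipative for $s^j$, for each $j\ge2$.

The *dissipativity threshold* $\gamma_f$ is the infimum of the levels at which every cover has a certificate.

A certificate of level $\gamma$ is also one of every larger level. We first show that dissipation inequalities survive benign faults.

**Lemma 2.** *Let $H$ be dissipative for $g$, and let $\varepsilon>0$. There are $\delta_0,T_0>0$ such that $\bar g(w)\ge-\varepsilon$ whenever $T\ge T_0$ and $D_i(w)\le\delta_0T$ for all $i\in H$.*

*Proof.* Let $\|g\|$ be the supremum norm, and choose $m'\ge m$ with $\beta+1+m\|g\|\le\varepsilon m'/2$. On $\mathcal A^{m'}$, put $h=m'\bar g+\beta+1$ and $D=\sum_{i\in H}D_i$.

Since $h\ge1$ wherever $D=0$, the lsc function $D$ is bounded away from zero on the compact set $\{h\le0\}$. Hence $h\ge-CD$ for some $C>0$.

Cut $w$ into $n=\lfloor T/m'\rfloor$ blocks and a remainder. At most $nm+m'$ windows lie in no block. By (1),
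$$T\bar g(w)\ge-n(\beta+1)-CD(w)-(nm+m')\|g\|\ge-\tfrac{\varepsilon T}2-CN\delta_0T-m'\|g\|.$$
Take $\delta_0$ small and $T_0$ large. ∎

The obstruction to a certificate is a family of random attacks that look alike to each single sensor. A *matched family* of length $m$ for $(H_1,\dots,H_k)$ consists of laws $P_1,\dots,P_k$ on $\mathcal A^m$ with two properties:

- $P_j$ is concentrated on $H_j$-nominal records;
- for each $e$, the law of $w_e$ is the same under all $P_j$.

Its *loss* is $\mathbb E_{P_1}J$.

**Lemma 3.** *Let $(H_1,\dots,H_k)$ be any list of subsets of $\mathcal V$.*

*(a) Suppose that no matched family of length $m$ has loss at least $\gamma$. Then there are additive $s^1,\dots,s^k$ on $\mathcal A^m$, with sum zero, such that $s^1+\gamma-J\ge0$ on $H_1$-nominal records and $s^j\ge0$ on $H_j$-nominal records for $j\ge2$. They form a certificate of level $\gamma$.*

*(b) If matched families with loss at least $\gamma$ exist for arbitrarily large lengths, there is no certificate of a level below $\gamma$.*

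*Proof.* (a) The set $\mathcal B_j$ of $H_j$-nominal records of length $m$ is compact, and nonempty by (A1). Let $P=(P_j)$ range over tuples of laws on these sets, which form a weakly compact convex set. Let $\lambda=(\lambda^j)$ range over tuples of additive window functions with sum zero. Put
$$L(P,\lambda)=\mathbb E_{P_1}J-\sum_j\mathbb E_{P_j}\lambda^j .$$
If $P$ is matched, the sum vanishes. Otherwise, some $w_e$ has different laws under some $P_j$ and $P_{j'}$. Taking $\lambda^j=-\lambda^{j'}$ to be multiples of a continuous function of $w_e$ that separates these laws gives $\inf_\lambda L=-\infty$.

Thus $\max_P\inf_\lambda L<\gamma$. By the minimax theorem, some $\lambda$ satisfies $\sum_jb_j<\gamma$, where
$$b_1=\max_{\mathcal B_1}(J-\lambda^1),\qquad b_j=\max_{\mathcal B_j}(-\lambda^j)\quad(j\ge2).$$
The functions $s^j=\lambda^j+b_j$ for $j\ge2$ and $s^1=\lambda^1-\sum_{j\ge2}b_j$ satisfy the stated inequalities.

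Every window of a nominal record is nominal. Moreover, the sum of the window function $J-\ell$ along any record is at most $m$ in absolute value. Hence the $s^j$ form a certificate.

(b) Take a certificate of level $\gamma'$ and a matched family of length $T$. By additivity, $\sum_j\mathbb E_{P_j}\bar s^j=\mathbb E_{P_1}\sum_j\bar s^j=0$. Averaging the $j$th dissipation inequality under $P_j$ and summing gives $\mathbb E_{P_1}J\le\gamma'+O(1/T)$. ∎

Taking every $P_j$ to be the point mass at a worst $\mathcal V$-nominal record in (b) shows that $\gamma_0\le\gamma_f$.

We next relate $\gamma_f$ to the classical compositional test. Suppose that the sensors are the edges of a connected simple graph on $\mathcal V$, that $d_i$ involves only the edges at $i$, and that $\ell=\sum_e\ell_e(w_e)$. Consider numbers $\gamma_e$ and window functions $s_{ie}$ of $w_e$, of a common length, such that
$$\{i\}\text{ is dissipative for }\sum_{e\ni i}s_{ie},\qquad s_{ie}+s_{je}\le\gamma_e-\ell_e\ \text{ for }e=\{i,j\}.\tag{2}$$
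Let $\gamma_W$ be the infimum of $\sum_e\gamma_e$ subject to (2).

Ordinary passivity is an instance. If edge $\{i,j\}$ reads $(y_i,y_j)$, take $s_{ie}=Ky_i^\top(y_j-y_i)$, $\ell_e=K\|y_i-y_j\|^2$ and $\gamma_e=0$.

**Proposition 1.** *In this setting, suppose that every agent belongs to a set of $N-f$ agents that induces a forest. Then $\gamma_f=\gamma_W$.*

The hypothesis holds on every graph when $f=N-1$, and on a ring for every $f\ge1$.

*Proof.* Given (2), put $\sigma_i=\sum_{e\ni i}s_{ie}$ and $\gamma=\sum_e\gamma_e$. Given a cover, partition $\mathcal V$ into $V_1=H_1$ and sets $V_j\subseteq H_j$. Let $s^j=\sum_{i\in V_j}\sigma_i$ for $j\ge2$, and $s^1=-\sum_{j\ge2}s^j$. Since $\sum_i\sigma_i\le\gamma-\ell$, we have $s^1+\gamma-\ell\ge\sum_{i\in H_1}\sigma_i$. This is a certificate, so $\gamma_f\le\gamma_W$.

Conversely, let $\gamma>\gamma_f$. Suppose that the list of singletons has a matched family $(P_i)$ of length $m$ and loss at least $\gamma$. If $H$ induces a forest, these laws can be glued as in [18]. Traverse each tree from a root, and draw the edges at $i$ from $P_i$ conditionally on the edge to its parent. Draw the remaining edges independently from their marginals.

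The resulting law is $H$-nominal and has the same edge marginals, hence the same loss. So a cover by forests has a matched family of length $m$ and loss at least $\gamma$. By Lemma 3(b), this is impossible for large $m$.

For such $m$, Lemma 3(a) applied to the singletons gives additive functions $g^i=\sum_eg^i_e$ with sum $\gamma-J$, where $g^i\ge0$ on $\{i\}$-nominal records. For each edge $e$ not at $i$, replace $g^i_e$ by its minimum, and absorb that constant into an edge at $i$. Nonnegativity is preserved because agent $i$ does not constrain this $w_e$. The sum can only decrease.

Let $J_e$ be the window mean of $\ell_e$. For $e=\{i,j\}$, put $\gamma_e=\max(g^i_e+g^j_e+J_e)$. These terms have separate arguments, so $\sum_e\gamma_e\le\gamma$. Sums of $J_e-\ell_e$ along records are bounded, so $s_{ie}=g^i_e+(J_e-\ell_e)/2$ satisfies (2). ∎

## IV. Attack Identification, Mitigation and Authentication Cost

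**Theorem 1.** *Consider the model of Section II under (A1).*

*(i) Let $\gamma>\gamma_f$. There are $\delta_0,c_0,T_0>0$ such that $c(T,0)\le c_0$ for all $\delta\le\delta_0$ and $T\ge T_0$. This is achieved by a deterministic scheme in which each sensor reports finitely many rounded averages once.*

*(ii) Let $\gamma_0<\gamma<\gamma_f$. For every sufficiently small $\delta>0$ there are $a,b,T_0>0$ such that, for all $T\ge T_0$ and $\alpha\in[0,1/4]$,*
$$a\Lambda-b\le c(T,\alpha)\le b\Lambda,\qquad\Lambda=\min\{T,\log_2(1/\alpha)\}.$$
*In particular, $c(T,0)=\Theta(T)$.*

*(iii) If $\gamma<\gamma_0$, then $c(T,\alpha)=\infty$.*

Part (iii) is immediate. Some $\mathcal V$-nominal record of length $T$ has $J>\gamma$, and on it (P1) and (P2) conflict. The next three subsections prove the other parts.

### A. Dissipativity-Based Identification

*Proof of Theorem 1(i).* Fix $\gamma'\in(\gamma_f,\gamma)$ and a certificate of level $\gamma'$ for each of the finitely many covers. Put $\varepsilon=(\gamma-\gamma')/\big(3\binom Nf\big)$. Choose $\delta_0,T_0$ so that Lemma 2 applies, with this $\varepsilon$, to all the dissipation inequalities involved. Enlarge $T_0$ so that $m/T_0\le\varepsilon$ for all their window lengths $m$.

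Each sensor reports its share of every $\bar s^j$ to accuracy $\varepsilon/M$. The shares are bounded, so the number of bits does not depend on $T$. The supervisor then knows every $\bar s^j$ to accuracy $\varepsilon$.

The supervisor *rejects* a set $H$ of size $N-f$ if, in some cover, $H=H_j$ with $j\ge2$ and the estimate of $\bar s^j$ is below $-2\varepsilon$. It *retains* the other sets of that size. If some agent lies in no retained set, it names such an agent. Otherwise it names nobody.

By Lemma 2, a set of healthy agents is never rejected. On an admissible record, every healthy agent lies in such a set of size $N-f$. Hence no healthy agent is named.

Suppose that nobody is named. Then the retained sets form a cover, which we order with a healthy set first. For its certificate, $\bar s^j\ge-3\varepsilon$ for $j\ge2$. Lemma 2 applied to $H_1$ gives
$$J(w)\le\gamma'+\bar s^1+\varepsilon+\frac mT\le\gamma'+3(k-1)\varepsilon+2\varepsilon\le\gamma .$$
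Thus (P2) holds with probability one. ∎

### B. The Cost of Identification without Dissipativity

*Proof of the lower bound in Theorem 1(ii).* The argument applies to every $\delta>0$. Fix $\gamma'\in(\gamma,\gamma_f)$, and set
$$m=\lceil4/\delta\rceil,\qquad\theta=\frac{\min\{1,\delta,\gamma'-\gamma\}}{8M},\qquad r=\frac M\theta .$$
Some cover has no certificate of level $\gamma'$. By Lemma 3(a), it has a matched family $(P_j)$ of length $m$ with loss at least $\gamma'$. Let $\mu_e$ be the common law of $w_e$.

*Step 1: Random records.* Let $n=\lfloor T/m\rfloor$. Draw $n$ independent blocks from $P_j$. For each block and each sensor $e$ independently, with probability $\theta$, replace that sensor's part of the block by a fresh sample from $\mu_e$. Pad to length $T$ with fixed symbols that do not depend on $j$. Call the resulting law $\tilde P_j$.

By the Chernoff bound, there are more than $2nM\theta$ replacements with probability at most $\epsilon_T=\exp(-nM\theta/3)$. Otherwise, for $i\in H_j$ and large $T$, (1) gives
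$$D_i(w)\le2nM\theta m+n+m\le\frac{\delta T}2+m\le\delta T .$$
So, with $\tilde P_j$-probability at least $1-\epsilon_T$, all agents in $H_j$ are healthy and the record is admissible.

*Step 2: Comparison on rectangles.* Ignore the fixed padding, and let $R=\prod_eR_e$ be a rectangle. Put $\varphi_e=\mathbf 1_{R_e}+\tau$ with $\tau>0$. Given the original blocks $z$, different sensors are resampled independently. Jensen's inequality and Lemma 1 therefore give
$$\mathbb E_{\tilde P_j}\prod_e\varphi_e=\mathbb E_{P_j^n}\prod_e\mathcal N\varphi_e(z_e)\ge\exp\sum_e\mathbb E_{\mu_e^n}\log\mathcal N\varphi_e\ge\prod_e\big(\mathbb E_{\mu_e^n}\varphi_e^\theta\big)^{1/\theta}.$$
Let $\tau\to0$. Resampling preserves the marginals, so $\mu_e^n(R_e)\ge\tilde P_1(R)$. Hence
$$\tilde P_j(R)\ge\prod_e\mu_e^n(R_e)^{1/\theta}\ge\tilde P_1(R)^r.\tag{3}$$
The exponent $r$ does not depend on $T$.

*Step 3: A false accusation.* Under $\tilde P_1$, the blocks are i.i.d. with mean loss at least $\gamma'-M\theta>\gamma$. With probability tending to one, the record is therefore admissible and has $J>\gamma$. By (P2), for large $T$ any valid $c$-bit scheme names some particular agent $i$ with probability at least $1/(4N)$.

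Choose $j$ with $i\in H_j$. For a fixed key, the records on which $i$ is named form a disjoint union $U$ of at most $2^c$ rectangles. By (3) and convexity of $x^r$,
$$\tilde P_j(U)\ge2^{-cr}\tilde P_1(U)^r .$$
Average over the key, using convexity again. Under $\tilde P_j$, Step 1 and (P1) bound the probability of naming $i$ by $\alpha+\epsilon_T$. Thus $\alpha+\epsilon_T\ge\big(2^{-c}/(4N)\big)^r$, that is,
$$c\ge\frac1r\log_2\frac1{\alpha+\epsilon_T}-\log_2(4N).$$
Since $\epsilon_T$ decays exponentially in $T$, this is the required bound. ∎

**Remark 1.** The proof uses only the number of rectangles, so event triggering does not avoid the bound. Suppose that at most $q$ messages of at most $b'$ bits are sent, at most one per sensor and slot, with times resolved to a slot. There are at most $(3MT\,2^{b'+1}/q)^q$ transcripts, and each corresponds to a rectangle. For $\alpha=0$ this forces $q=\Omega(T)$.

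### C. A Matching Scheme

*Proof of the upper bound in Theorem 1(ii).* Choose $\gamma'\in(\gamma_0,\gamma)$, and $m$ such that $J<\gamma'$ on all $\mathcal V$-nominal records of length $m$. On the compact set $\{J\ge\gamma'\}\subseteq\mathcal A^m$, the lsc function $\max_iD_i$ is positive, so it exceeds some $\tau>0$.

The open sets $U_0=\{J<\gamma'\}$ and $U_i=\{D_i>\tau\}$ therefore cover $\mathcal A^m$. By the Lebesgue number lemma, each $\mathcal A_e^m$ has a finite Borel partition such that every product of cells lies in one of these sets. Label each product by the index of such a set.

Cut the record into $n=\lfloor T/m\rfloor$ blocks, and let $\phi_i$ be the fraction with label $i$. Put $\kappa=(\gamma-\gamma')/(6N)$. Since
$$J(w)\le\gamma'+\sum_{i\ge1}\phi_i+m/T,$$
a loss above $\gamma$ forces $\phi_i\ge3\kappa$ for some agent $i$ when $T$ is large. For a healthy agent, (1) gives $\phi_in\tau\le\delta T\le2\delta nm$. So $\phi_i\le\kappa$ whenever $\delta\le\kappa\tau/(2m)$.

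The sensors can send the cells of all blocks, and the supervisor can name an agent with $\phi_i>2\kappa$ if there is one. This takes $O(T)$ bits and never errs.

Alternatively, the key selects $q$ independent uniform blocks, and the same rule is applied to the sampled fractions. By Hoeffding's inequality, the error probability is at most $2N\exp(-2q\kappa^2)$. This is at most $\alpha$ for some $q=O(\log(1/\alpha))$. ∎

**Remark 2.** The lower bound needs $\delta>0$. For $\delta=0$, a healthy agent never receives its own label, so a bounded number of secret samples would satisfy (P1) with $\alpha=0$, as well as (P2).

### D. Attack Mitigation

As in [1], let a named agent switch from its normal mode to a defense mode, for example a protected backup input channel.

**Corollary 1.** *Let $\gamma>\gamma_f$, with $\delta$ and $T$ as in Theorem 1(i), and run that scheme in consecutive periods of $T$ slots. Suppose that all agents outside a fixed set of at most $f$ are healthy in every period, and that a switched agent is healthy afterwards. Then only agents in that set are switched, and at most $f$ periods have loss above $\gamma$. The authentication rate is at most $c_0/T$ bits per slot.*

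*Proof.* A named agent is not healthy, so it belongs to the attacked set and has not been switched before. Every period with loss above $\gamma$ names an agent. ∎

## V. Output Consensus of Linear and Passive Agents

Consider continuous-time agents with $y_i\in\mathbb R^p$,
$$\dot x_i=F_i(x_i,u_i+u_i^a),\qquad y_i=h_i(x_i),\qquad u_i=K\sum_ja_{ij}(y_j-y_i).\tag{4}$$
Here $u_i^a$ is the attack, $K>0$, $F_i(0,0)=0$ and $h_i(0)=0$. The weights are nonnegative, and $a_{ij}>0$ when there is an arc from $j$ to $i$. We write $u=-K\mathcal Ly$.

Sensor $i$ reads only $y_i$. Fix an operating bound $\rho>0$. Let $\mathcal A_i$ be the set of $\rho$-Lipschitz functions on $[0,1]$ bounded by $\rho$, with the supremum norm. Let $X_i$ be the closed ball of radius $\rho$.

Let $\mathcal R_i$ be the closure of the set of triples $(x,y,x')$ for which agent $i$, with $u_i^a=0$ and $u_i$ computed from $y$, can move from $x$ to $x'$ in one slot with output $y_i$. Put
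$$d_i=\min\{1,\operatorname{dist}^2(\cdot,\mathcal R_i)\},\qquad\ell=\int_0^1y^\top Qy\,dt,$$
where $y^\top Qy$ is a positive multiple of $\sum_{i<j}\|y_i-y_j\|^2$, scaled so that $\ell\le1$. The zero record verifies (A1).

By Theorem 1, $\gamma_f=0$ means that identification has bounded cost at every positive disagreement level. If $\gamma_f>0$, error-free identification at small levels needs at least a linear number of bits.

### A. Linear Agents

Let $F_i(x,u)=A_ix+B_iu$ and $h_i(x)=C_ix$. Let $Y_H(\omega)$ be the space of $\eta\in\mathbb C^{Np}$ such that, for every $i\in H$, some $\xi_i$ satisfies
$$(\imath\omega I-A_i)\xi_i=-KB_i(\mathcal L\eta)_i,\qquad C_i\xi_i=\eta_i .$$

**Theorem 2.** *Let the agents in (4) be linear, with each $(A_i,C_i)$ observable. Then $\gamma_f>0$ if and only if there are a cover $(H_j)$, a frequency $\omega\in\mathbb R$, and Hermitian matrices $\Sigma_j\succeq0$ such that:*

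- *the range of $\Sigma_j$ lies in $Y_{H_j}(\omega)$;*
- *all $\Sigma_j$ have the same diagonal $p\times p$ blocks;*
- *$\operatorname{tr}(Q\Sigma_1)>0$.*

*Proof.* Suppose that such matrices exist. Let $\zeta$ be uniform on the unit sphere of $\mathbb C^{Np}$, and let $P_j$ be the law of
$$y(t)=\varepsilon\operatorname{Re}\big(\Sigma_j^{1/2}\zeta e^{\imath\omega t}\big).$$
By observability, $\xi_i$ is a linear function of $\eta$. So for small $\varepsilon$ these signals satisfy the operating bounds and are $H_j$-nominal at every length.

The $i$th block rows of the matrices $\Sigma_j^{1/2}$ have the same Gram matrix, so they differ by unitary right factors. Hence the family is matched. Its loss is $\varepsilon^2\operatorname{tr}(Q\Sigma_1)/(2Np)>0$, and Lemma 3(b) gives $\gamma_f>0$.

Conversely, let $0<\gamma<\gamma_f$. By Lemma 3(a), some cover has matched families of every length $m$ with loss at least $\gamma$. Put $\hat y(\omega)=\int_0^my(t)e^{-\imath\omega t}dt$, and define the matrix measures
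$$\Phi_j^m(d\omega)=\frac1{2\pi m}\,\mathbb E_{P_j}[\hat y\hat y^*]\,d\omega .$$
Their diagonal blocks do not depend on $j$. By Parseval's identity, their total trace is at most $N\rho^2$, and $\int\operatorname{tr}(Q\Phi_1^m)\ge\gamma$.

For $i\in H_j$, under $P_j$ the state segments of agent $i$ join into a solution on $[0,m]$ with endpoints in $X_i$. Thus $y_i$ is $\rho$-Lipschitz on $[0,m]$, and
$$|\omega|\,\|\hat y_i\|\le\|\widehat{\dot y_i}\|+2\rho .$$
The $i$th diagonal block therefore has mass $O(1/\Omega)$ on $\{|\omega|>\Omega\}$, uniformly in $m$. Every $i$ lies in some $H_j$, so all the measures are tight. Along a subsequence, they converge weakly to measures $\Phi_j$.

The matrix $\begin{bmatrix}\imath\omega I-A_i\\C_i\end{bmatrix}$ has full column rank for all $\omega$. Hence the orthogonal projector $\Pi_i(\omega)$ onto the complement of its range is continuous. Put
$$Z_i(\omega)\eta=\Pi_i(\omega)\begin{bmatrix}-KB_i(\mathcal L\eta)_i\\\eta_i\end{bmatrix},\qquad\text{so that}\quad Y_H(\omega)=\bigcap_{i\in H}\ker Z_i(\omega).$$
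For $i\in H_j$, integration by parts under $P_j$ gives
$$(\imath\omega I-A_i)\hat x_i+KB_i(\mathcal L\hat y)_i=x_i(0)-x_i(m)e^{-\imath\omega m},\qquad C_i\hat x_i=\hat y_i .$$
So $\|Z_i\hat y\|\le2\rho$, and $\operatorname{tr}(Z_i\Phi_j^mZ_i^*)$ has mass $O(1/m)$ on every bounded interval. In the limit, $Z_i\Phi_jZ_i^*=0$.

Let $\Sigma_j(\omega)$ be the density of $\Phi_j$ with respect to the common trace measure. The first two conditions hold almost everywhere. The third holds on a set of positive measure, because $\int\operatorname{tr}(Q\Phi_1)\ge\gamma$. ∎

### B. Passive Agents

Suppose that each agent has a continuous storage function $S_i$ such that, without attack,
$$S_i(x_i(1))-S_i(x_i(0))\le\int_0^1\big(u_i^\top y_i+\nu_i\|u_i\|^2\big)dt,\qquad\kappa_i:=1-2K\nu_i\sum_ja_{ij}>0,\tag{5}$$
where $\nu_i\ge0$. Passive agents satisfy (5) with $\nu_i=0$. The condition $\kappa_i>0$ is the one that Proskurnikov and Mazo [16] use for attack-free synchronization.

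Let $\mathcal G_H$ be the graph on $\mathcal V$ that keeps only the arcs entering agents of $H$.

**Theorem 3.** *Let the digraph in (4) be strongly connected, and let (5) hold.*

*(a) If $\mathcal G_H$ is weakly connected for every $H$ of size $N-f$, then $\gamma_f=0$. In Theorem 1(i), each sensor then needs to report only its rounded mean output power. The graph condition always holds for $f=1$.*

*(b) Suppose that the agents are linear and observable and share a free mode. That is, for some real $\omega$ and some $\eta_0\ne0$, every agent has a $\xi_i$ with $A_i\xi_i=\imath\omega\xi_i$ and $C_i\xi_i=\eta_0$. Then the graph condition is also necessary for $\gamma_f=0$.*

*Proof.* (a) On one slot, put
$$E_i=\int_0^1\|y_i\|^2,\qquad q_i=\sum_ja_{ij}(E_j-E_i),\qquad v_i=\sum_ja_{ij}\int_0^1\|y_j-y_i\|^2 .$$
Then $\int u_i^\top y_i=\frac K2(q_i-v_i)$, and the Cauchy–Schwarz inequality gives $\int\|u_i\|^2\le K^2v_i\sum_ja_{ij}$. By (5), which extends to $\mathcal R_i$ by continuity, $\{i\}$ is dissipative for $q_i-\kappa_iv_i$. Hence it is also dissipative for the additive function $q_i$.

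The Laplacian of a strongly connected digraph has a positive left null vector $\pi$, so $\sum_i\pi_iq_i=0$. Given a cover, weak connectivity of $\mathcal G_{H_1}$ yields $\ell\le C\sum_{i\in H_1}\pi_i\kappa_iv_i$ for some $C>0$. Partition $\mathcal V$ into $V_1=H_1$ and sets $V_j\subseteq H_j$. Then
$$s^j=C\sum_{i\in V_j}\pi_iq_i$$
is a certificate of level zero. Every share of sensor $i$ is a multiple of $E_i$. For $f=1$, the graph $\mathcal G_H$ contains a spanning tree rooted at the omitted agent.

(b) Suppose that $\mathcal G_{H_1}$ is disconnected, and complete $H_1$ to a cover. Choose a nonconstant $\sigma\in\{\pm1\}^N$ that is constant on the components of $\mathcal G_{H_1}$. Put $\eta^1=\sigma\otimes\eta_0$, and $\eta^j=\mathbf 1\otimes\eta_0$ for $j\ge2$. Then $(\mathcal L\eta^j)_i=0$ for $i\in H_j$, so $\eta^j\in Y_{H_j}(\omega)$. Apply Theorem 2 with $\Sigma_j=\eta^j(\eta^j)^*$. ∎

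On a directed ring, the passivity requirement in (5) is sharp.

**Corollary 2.** *Let $f=1$ and $u_i=K(y_{i-1}-y_i)$, with indices modulo $N$. Let the agents be identical minimal realizations of a scalar, strictly proper $G(s)$. Suppose that its poles lie in the open left half-plane, except possibly for a simple pole at $0$ with positive residue. Put $\nu=-\inf_{\omega>0}\operatorname{Re}G(\imath\omega)$. Then*
$$2K\nu<1\ \Rightarrow\ \gamma_1=0,\qquad2K\nu>1\ \Rightarrow\ \gamma_1>0 .$$
*In particular, $\gamma_1=0$ for every $K>0$ if and only if the agents are passive.*

*Proof.* We have $0\le\nu<\infty$, and $G+\nu$ is positive real. A minimal realization of a positive real function is passive with quadratic storage [19, Lemma 6.4]. So (5) holds when $2K\nu<1$, and Theorem 3(a) applies.

If $2K\nu>1$, continuity and $G(\imath\omega)\to0$ give an $\omega>0$ with $\operatorname{Re}KG(\imath\omega)=-1/2$. Then
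$$z=\frac{KG(\imath\omega)}{1+KG(\imath\omega)}$$
satisfies $|z|=1$ and $z\ne1$. For $j=1,2$, let $H_j=\mathcal V\setminus\{j\}$, and put $\eta^j_{j+l}=z^l$ for $0\le l<N$. The constraint of agent $i$ is $\eta_i=z\eta_{i-1}$, so $\eta^j\in Y_{H_j}(\omega)$. All entries have modulus one, and $\eta^1$ is not constant. Apply Theorem 2 with $\Sigma_j=\eta^j(\eta^j)^*$.

Finally, the agents are passive exactly when $\nu=0$. ∎

## VI. Examples

### A. Consensus without Passivity

Take a directed ring of three agents with $G(s)=1/(s(s+1))$, so that $\nu=1$. The disagreement modes solve
$$s^2+s+K\big(\tfrac32\pm\tfrac{\sqrt3}2\imath\big)=0$$
and are stable for $0<K<2$. Hence $\gamma_0=0$ throughout this range. At small positive levels and small tolerances, error-free identification of one attacker costs $O(1)$ bits for $K<1/2$, but $\Theta(T)$ bits for $1/2<K<2$.

For $K=1$, the matched attacks are plain actuator injections. Up to scale, $u_1^a=\cos t-\sin t$ sustains the outputs $(\cos t,\sin t,-\cos t)$. The same injection at agent 2 sustains a cyclic shift of these outputs. In both cases every sensor sees a sinusoid of the same amplitude, and only relative phases reveal the attacker.

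### B. Passive Oscillators

Take the lossless oscillators $G(s)=s/(s^2+1)$ on the five-agent digraph of [1], whose arcs are $1\to2\to3\to4\to1$ and $3\to5\to4$. By Theorem 3(a), five rounded output powers suffice to identify one harmful attacker, and $\gamma_0=\gamma_1=0$.

Removing the arcs that enter agents 4 and 5 isolates agent 5, so $\gamma_2>0$ by Theorem 3(b). Against two attackers, error-free identification from output sensors costs $\Theta(T)$ bits at small levels and tolerances.

## VII. Conclusions

For bounded networks with trusted sensors and a small positive tolerance for benign faults, dissipativity certificates mark the boundary between bounded and linear cost for error-free attack identification. Below this boundary, interaction, event triggering and secret keys can reduce the order of the cost only by admitting false accusations. For consensus networks, the boundary can be read from a frequency-domain test for linear agents, and from the graph or the passivity index in the classes treated above.

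The cost at the two levels $\gamma_0$ and $\gamma_f$ is not determined here. The constants in Theorem 1 partly come from compactness and are not sharp. Their dependence on $\delta$ and $N$, and the extension to unbounded signals, remain open.
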